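# LOCALIZED COMPLEXITY BOUNDS AND RESILIENT PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catoni's localized PAC-Bayesian theorem measures the complexity of a randomized classifier by its divergence from a Gibbs distribution built on the training sample. We determine which sample dependent measures can play this part. It is enough that the insertion of an example misclassified by $\theta$ should leave to $\theta$, on average, a fraction $c$ of its weight. No stability is required with respect to the other examples. The price is to multiply the error rate by $c$ in the bound, and this price is sharp. Conversely, every prior satisfying such a bound has this property, up to a normalizing factor polynomial in the sample size $N$. We also give versions for noisy and for exchangeable samples. As an application, we build a Gibbs estimator which needs neither a prior nor unlabeled data. On a model of VC dimension $d$, under a margin $\alpha$, its excess risk is at most of order $[d\log(2+\alpha k/d)+\log(1/\epsilon)]/(\alpha N)$ with probability $1-\epsilon$, where $k$ is the least number of training errors in the model.

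*Key words and phrases.* PAC-Bayesian theorems, localization, sample dependent priors, pattern recognition, deviation inequalities.

## 1. Localization with a sample dependent prior

### 1.1. Introduction

A PAC-Bayesian theorem, in the sense of McAllester [19], bounds the error rate of a randomized classifier in terms of its training error and of its Kullback divergence from a prior chosen before the sample is seen. In a large model, such a prior gives little weight to the good classifiers, and the divergence dominates the bound. Catoni [6] showed that the prior may be replaced with the Gibbs distribution it generates on the training sample. He extended this *localized* theorem to noisy samples and exchangeable priors, and refined it in [7]. It raises the question studied here: which measures built from the sample may serve as priors?

The answers known to us are sufficient conditions. Gibbs distributions are studied further in [15, 20]. A prior may be trained on a part of the sample [2]. The general results ask that no single example should move the prior much, in either direction [4, 9, 20], or that its max-information with the sample should be small [14]. For instance, when the prior is differentially private with parameter $b$, the bounds of [9, 20] add more than $Nb^2/2$ to the divergence. For fixed $b$ they do not tend to zero, even when the training error and the divergence vanish.

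We give a condition, called *resilience*, which is sufficient and, up to logarithmic terms, necessary. It is one sided and concerns only misclassified examples. A new example may therefore create classifiers which had no weight before. This freedom matters. Livni and Moran [16] proved that no fixed prior yields a distribution free PAC-Bayesian analysis of thresholds on the line. Gibbs localization at inverse temperature $\beta$ lowers the divergence by at most $\beta$, so it meets the same obstruction. Resilient priors handle every VC class, as Section 6 will show.

The identity on which the proofs rest is akin to Good's formula [11] and to the counting arguments of Clarkson and Shor [8]. In a similar spirit, a lower bound on insertion rates gives a stochastic comparison of point processes [10], and two sided privacy gives a comparison with binomial variables [21]. None of these results is used below.

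### 1.2. Mathematical framework

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. with distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite, and let $\mathbb P$ be their joint distribution. We write $\mu[W]$ for the integral of $W$ under a measure $\mu$. Put $S_n=(Z_1,\dots,Z_n)$. Only $S=S_N$ is observed.

Let $\Theta$ be a measurable space and $\ell:\Theta\times\mathcal Z\to\{0,1\}$ a measurable loss. The main case is $\ell(\theta,(x,y))=\mathbb 1[y\ne f_\theta(x)]$, but we will use other choices too. For $s\in\mathcal Z^n$, let $s\setminus i$ be $s$ with its $i$th entry removed, and put
$$k_s(\theta)=\sum_{i=1}^n\ell(\theta,s_i),\qquad r(\theta)=\frac{k_S(\theta)}N,\qquad R(\theta)=P[\ell(\theta,\cdot)].$$
A posterior is a probability measure $\rho$ on $\Theta$. For a finite measure $\pi$, we let $\mathcal K(\rho,\pi)=\rho[\log(d\rho/d\pi)]$ if $\rho\ll\pi$, and $+\infty$ otherwise. We also use
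$$\mathrm{kl}_+(q,p)=\sup_{a>0}\Big\{-\log\big[1-p(1-e^{-a})\big]-aq\Big\},$$
which equals $q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ when $q<p$, and zero otherwise. Throughout, $\epsilon\in(0,1)$.

Let $\pi_{\exp(-\beta r)}$ be the probability measure proportional to $e^{-\beta r}\pi$, for a fixed prior $\pi$. After renaming its parameters $\xi\lambda$ and $(1-\xi)\lambda$ as $\beta$ and $\lambda$, Catoni's theorem [6, Lemma 3.2] reads as follows. With probability at least $1-\epsilon$, for any $\rho$,
$$\Big[1-\kappa\frac{(\lambda+\beta)(\lambda+2\beta)}{\lambda N}\Big]\rho[R]\le\rho[r]+\frac1\lambda\Big[\mathcal K\big(\rho,\pi_{\exp(-\beta r)}\big)+\frac{\lambda+2\beta}{\lambda+\beta}\log\frac2\epsilon\Big].\tag{1}$$
Here $\kappa\ge\frac12$ is a function of $(\lambda+\beta)/N$. The inequality is void for every $\lambda$ once $\beta\ge0.35N$.

By a *sample dependent prior* we mean a family $(\pi_s)$ of finite measures on $\Theta$, indexed measurably by the samples $s$ of all sizes, such that
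$$\mathbb P\big[\pi_{S_n}(\Theta)\big]\le1\quad\text{for every }n.\tag{2}$$
Any family of probability measures satisfies (2), whatever $P$ may be. Define
$$(D\pi)_s(d\theta)=\frac1{k_s(\theta)}\sum_i\ell(\theta,s_i)\,\pi_{s\setminus i}(d\theta),$$
with $0/0=0$. This is the mean weight of $\theta$ after one of its errors, chosen at random, has been removed from the sample.

**Definition 1.1.** Let $c\in(0,1]$. A sample dependent prior is *$c$-resilient* if $\pi_s\ge c\,(D\pi)_s$ for every $s$ of size greater than $N$.

This holds in particular if inserting an example misclassified by $\theta$ multiplies the weight of $\theta$ by at least $c$.

In Section 2 we extend (1) to every resilient prior, with $c(1-\lambda/N)$ in front of $\rho[R]$. Section 3 proves the converse. Sections 4 and 5 treat noisy and exchangeable samples, and Section 6 contains the application.

## 2. Learning lemmas for resilient priors

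### 2.1. A reminder, and a moment identity

**Lemma 2.1.** *Let $W(\theta,S)\ge0$ be measurable, with $\mathbb P\{\pi_S[W]\}\le1$. With probability at least $1-\epsilon$, for any posterior $\rho$ and any bounded measurable $h\le\log W(\cdot,S)$,*
$$\rho[h]\le\mathcal K(\rho,\pi_S)+\log(\epsilon^{-1}).$$

*Proof.* By Markov's inequality, $\pi_S[W]\le\epsilon^{-1}$ with probability at least $1-\epsilon$. It remains to use $\rho[h]-\mathcal K(\rho,\pi_S)\le\log\pi_S[e^h]$ (see [6, Lemma 2.1]), which extends to finite measures by scaling. □

The usual way to produce $W$ is to exchange the integrals in $\theta$ and $S$, which is impossible when $\pi$ depends on $S$. We compare different sample sizes instead.

**Lemma 2.2.** *For any measurable family $(\pi_s)$ of finite measures, any measurable $\varphi\ge0$ and any integers $n,m\ge0$,*
$$\mathbb P\Big\{(D^m\pi)_{S_{n+m}}\big[\varphi(\theta,k_{S_{n+m}})\big]\Big\}=\mathbb P\Big\{\pi_{S_n}\Big[\varphi(\theta,k_{S_n}+m)\prod_{i=1}^m\frac{(n+i)R}{k_{S_n}+i}\Big]\Big\}.$$

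*Proof.* For $m=1$, the left-hand side is a sum of $n+1$ terms. In the $i$th one, put $T=S_{n+1}\setminus i$. When $\ell(\theta,Z_i)=1$ we have $k_{S_{n+1}}=k_T+1$, so this term equals
$$\mathbb P\Big\{\pi_T\Big[\ell(\theta,Z_i)\frac{\varphi(\theta,k_T+1)}{k_T+1}\Big]\Big\}.$$
The sample $T$ is distributed as $S_n$ and is independent of $Z_i$. Integrating in $Z_i$ replaces $\ell(\theta,Z_i)$ with $R(\theta)$, which proves the case $m=1$.

For larger $m$, apply this case to the family $D^{m-1}\pi$. Then apply the induction hypothesis to the function $(\theta,k)\mapsto\varphi(\theta,k+1)(n+m)R(\theta)/(k+1)$. □

Let us put
$$G_m(k,p)=\prod_{i=1}^m\frac{(N+i)p}{k+i},\qquad G_0=1.$$
The operator $D$ preserves inequalities. A $c$-resilient prior therefore satisfies $\pi_s\ge c^m(D^m\pi)_s$ when $s$ has size $N+m$. Taking $\varphi=1$ and using (2), we obtain

**Corollary 2.1.** *If $\pi$ is $c$-resilient, then $\mathbb P\{\pi_S[G_m(Nr,cR)]\}\le1$ for every $m\ge0$.*

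### 2.2. The localized learning theorem

The best value of $m$ depends on $\theta$, so we average over $m$ with the weights
$$w_j=\frac1{(j+1)(j+2)},\qquad j\ge0,$$
whose sum is one. A coarse grid of values of $m$ avoids any logarithm of $N$.

**Lemma 2.3.** *Let $0<a\le1$, $m_j=\lceil j/a\rceil$ and $x,y,\sigma\ge0$. Let $(g_m)$ be non negative numbers such that $g_0=1$ and*
$$\log g_m\ge\frac mx\,(x-y-\sigma m)\quad\text{whenever } m\ge1\text{ and } y+\sigma m<x.$$
*Then*
$$\sum_{j\ge0}w_jg_{m_j}\ge\frac1{16}\exp\Big\{a\big[1-(\sigma+\tfrac12)a\big]x-ay-2\sigma+\tfrac12\Big\}.$$

*Proof.* Put $v=a^2x$ and $u=a(x-y)-\sigma(v+2)$. We claim that one term of the sum is at least $e^u/(v+3)^2$.

If $u\le0$, take $j=0$. Otherwise take $j=\lceil v\rceil\ge1$ and $m=m_j$. Then $w_j\ge(v+3)^{-2}$, $m\ge ax$ and $am\le v+2$. It follows that $a(x-y-\sigma m)\ge u>0$, and hence that $\log g_m\ge u$. This proves the claim.

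To conclude, note that $(v+3)^2\le16e^{(v-1)/2}$, by concavity of the logarithm. □

**Theorem 2.1.** *Let $\pi$ be a $c$-resilient prior.*

*(a) For any $\lambda\in(0,N]$, with probability at least $1-\epsilon$, for any posterior $\rho$,*
$$c\Big(1-\frac\lambda N\Big)\rho[R]\le\rho[r]+\frac1\lambda\Big[\mathcal K(\rho,\pi_S)+\log\frac{44}\epsilon\Big].$$

*(b) With probability at least $1-\epsilon$, for any posterior $\rho$,*
$$N\,\mathrm{kl}_+\big(\rho[r],c\rho[R]\big)\le\mathcal K(\rho,\pi_S)+\log\frac{(2+N\rho[R])^2}{(1-c\rho[R])\,\epsilon}.$$

*Proof.* Fix $\theta$ and $S$, and write $k=Nr(\theta)$ and $G_m=G_m(k,cR(\theta))$.

(a) Put $a=\lambda/N$ and $x=cNR(\theta)$. When $x>0$, the inequality between arithmetic and geometric means and the bound $\log t\ge1-1/t$ give
$$\log G_m\ge m\log\frac{x}{k+(m+1)/2}\ge\frac mx\Big(x-k-\frac12-\frac m2\Big).$$
Lemma 2.3, with $y=k+\frac12$ and $\sigma=\frac12$, shows that
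$$W:=\sum_jw_jG_{m_j}\ge\frac1{16e}\exp\big[a(1-a)x-ak\big].$$
Corollary 2.1 allows us to apply Lemma 2.1 to $W$. Since $16e<44$, this proves (a).

(b) Take now $W=\sum_mw_mG_m$, to which Lemma 2.1 applies as well. For any $a>0$, put $y=cR(\theta)(1-e^{-a})$. A binomial probability is at most one, so $\binom{k+m}me^{-ak}(1-e^{-a})^m\le1$. Hence
$$G_m=(cR)^m\binom{N+m}m\Big/\binom{k+m}m\ \ge\ e^{-ak}\binom{N+m}my^m.$$
The numbers $\binom{N+m}my^m(1-y)^{N+1}$ form a negative binomial distribution. Its mean $\bar m=(N+1)y/(1-y)$ satisfies $\bar m+2\le(2+NR)/(1-y)$. Since $m\mapsto w_m$ is convex, Jensen's inequality gives $W\ge e^{-ak}(1-y)^{-N-1}(\bar m+2)^{-2}$. Therefore
$$\log W\ge-aNr-(N-1)\log\big[1-cR(1-e^{-a})\big]-2\log(2+NR).$$
The right-hand side is convex in $(r,R)$, and $W$ does not depend on $a$. Thus, with probability at least $1-\epsilon$, for all $a$ and all $\rho$,
$$-(N-1)\log\big[1-c\rho[R](1-e^{-a})\big]-aN\rho[r]\le\mathcal K(\rho,\pi_S)+\log\frac{(2+N\rho[R])^2}\epsilon.$$
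Replacing $N-1$ with $N$ increases the left-hand side by at most $-\log(1-c\rho[R])$. Taking the supremum in $a$ ends the proof. □

### 2.3. Examples

*Gibbs distributions.* Let $\pi_s$ be proportional to $e^{-bk_s}\pi$, with $b=\beta/N$. Inserting an example multiplies the numerator by at least $e^{-b}$ and cannot increase the normalizing constant. This prior is thus $e^{-\beta/N}$-resilient, at every temperature.

*Subsampling.* Let $A$ be any randomized learning rule, and let
$$\pi_s=\sum_{J\subset\{1,\dots,n\}}(1-c)^{|J|}c^{n-|J|}A(s_J),\qquad s\in\mathcal Z^n.\tag{3}$$
The terms with $i\notin J$ add up to $c\pi_{s\setminus i}$, so this prior is $c$-resilient. It need not be absolutely continuous with respect to $\pi_{s\setminus i}$. If $A$ is a stable compression scheme of size $h$, its output on $s$ has weight at least $(1-c)^h$ under $\pi_s$. For a consistent scheme, Theorem 2.1 then gives back the rate $[h+\log(\epsilon^{-1})]/N$ of [5].

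*Other priors.* A family which is $b$-differentially private with respect to insertions is $e^{-b}$-resilient. Mixtures of $c$-resilient priors are $c$-resilient. Section 6 uses a prior which is in general neither private nor of the form (3).

In the Gibbs case the additive constant of Theorem 2.1 can be removed. We record this to show that (1) is improved for all values of its parameters.

**Proposition 2.1.** *For any fixed prior $\pi$, any $\beta\ge0$ and $\lambda>0$, with probability at least $1-\epsilon$, for any posterior $\rho$,*
$$\frac N\lambda e^{-\beta/N}\big(1-e^{-\lambda/N}\big)\rho[R]\le\rho[r]+\frac1\lambda\Big[\mathcal K\big(\rho,\pi_{\exp(-\beta r)}\big)+\log(\epsilon^{-1})\Big].$$
*The coefficient of $\rho[R]$ is positive and at least $1-\frac{\lambda+2\beta}{2N}$.*

*Proof.* Put $a=\lambda/N$, $b=\beta/N$, $\delta=e^{-b}-e^{-a-b}$ and $q=(1-e^{-b})/(1-e^{-a-b})$. The function $h_\theta=e^{-(a+b)\ell(\theta,\cdot)}/(1-\delta R(\theta))$ satisfies
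$$qh_\theta+(1-q)P[h_\theta]=\frac{e^{-b\ell(\theta,\cdot)}-\delta R(\theta)}{1-\delta R(\theta)}\le e^{-b\ell(\theta,\cdot)}.$$
Let $F=\pi[\prod_{i\le N}h_\theta(Z_i)]$, and let $F_J$ be its conditional expectation given $(Z_i)_{i\in J}$. Multiplying the above inequalities over the sample and expanding gives
$$\sum_Jq^{|J|}(1-q)^{N-|J|}F_J\le\pi[e^{-\beta r}].$$
Each ratio $F/F_J$ has mean one, and $t\mapsto1/t$ is convex. Hence
$$F/\pi[e^{-\beta r}]=\pi_{\exp(-\beta r)}\big[e^{-\lambda r}(1-\delta R)^{-N}\big]$$
has mean at most one. Apply Lemma 2.1 with $h=N\delta R-\lambda r$. Finally, $\delta=\int_b^{a+b}e^{-t}dt\ge a(1-b-a/2)$. □

### 2.4. Comments

Neither the factor $c$ nor the function $\mathrm{kl}_+$ can be improved in Theorem 2.1. To see this, let $P$ be uniform on $\{1,\dots,M\}$, let $\Theta=\{0,1\}^M$ and let $\ell(\theta,z)=\theta_z$. In (3), let $A(t)$ set $\theta_z=0$ for the points $z$ of $t$, and draw the other coordinates as independent Bernoulli variables with parameter $p$.

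With probability at least $1-N^2/M$ the sample points are distinct. Then $\pi_S$ is a product measure, with parameter $cp$ on the sample and $p$ elsewhere. Define $\rho$ by changing $cp$ into some $u\le cp$. We get
$$\rho[r]=u,\qquad p(1-N/M)\le\rho[R]\le p,\qquad\mathcal K(\rho,\pi_S)=N\,\mathrm{kl}_+(u,cp).$$
As $M\to\infty$, part (b) becomes an equality up to its logarithmic term.

## 3. Resilience is necessary

We now start from an arbitrary prior, defined only for samples of size $N$, and assume nothing but the learning theorem itself.

**Theorem 3.1.** *Let $0<c<1$, and let $(\mu_s)_{s\in\mathcal Z^N}$ be a measurable family of probability measures on $\Theta$. For constants $C,C'\ge1$, consider the following properties.*

*(i) For every $\epsilon$, with probability at least $1-\epsilon$, for any posterior $\rho$,*
$$N\,\mathrm{kl}_+\big(\rho[r],c\rho[R]\big)\le\mathcal K(\rho,\mu_S)+\log(C/\epsilon).$$

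*(ii) There is a $c$-resilient prior $\pi$ such that $\pi_s=\mu_s/C'$ for all $s\in\mathcal Z^N$.*

*Then (ii) implies (i) with $C=C'(N+2)^2/(1-c)$, and (i) implies (ii) with*
$$C'=C(N+1)\Big(1+N\log\frac1{1-c}\Big)^2.$$

*Proof.* The first implication is Theorem 2.1(b). Assume (i), and put
$$\Gamma(\theta)=\exp\big[N\,\mathrm{kl}_+(r(\theta),cR(\theta))\big]\le\Gamma_0:=(1-c)^{-N}.$$

We first bound the mean of $\mu_S[\Gamma]$. Fix $y\ge1$ and let $E_k=\{\theta:Nr(\theta)=k,\ \Gamma(\theta)>y\}$. If $\mu_S(E_k)>0$, take $\rho=\mu_S(\cdot\,|E_k)$. Then $\mathcal K(\rho,\mu_S)=-\log\mu_S(E_k)$. Since $\mathrm{kl}_+(k/N,\cdot)$ is non decreasing, the left-hand side of (i) is at least $\log y$. Summing over $k$, we see that with probability at least $1-\epsilon$,
$$\mu_S(\Gamma>y)\le\frac{C_1}{\epsilon y},\qquad C_1=C(N+1).$$
This holds for every $\epsilon$, and $\mu_S(\Gamma>y)\le1$. Therefore
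$$\mathbb P\big[\mu_S(\Gamma>y)\big]\le\frac1y+\int_{1/y}^1\frac{C_1}{ty}\,dt\le\frac{C_1(1+\log y)}y.$$
Integrating over $y\in[1,\Gamma_0]$ gives
$$\mathbb P\{\mu_S[\Gamma]\}\le1+C_1\big(\log\Gamma_0+\tfrac12\log^2\Gamma_0\big)\le C'.$$

Next, for $k\le N$ and $0<p<1$, the function $t\mapsto\log\frac{p(N+t)}{k+t}$ is non increasing on $(0,\infty)$. It is positive only for $t<(Np-k)/(1-p)$. A direct integration gives
$$\log G_m(k,p)\le\int_0^\infty\Big[\log\frac{p(N+t)}{k+t}\Big]_+dt=N\,\mathrm{kl}_+(k/N,p).$$
Hence $G_m(Nr,cR)\le\Gamma$ for every $m$, the case $R=0$ being trivial.

Finally, define $\pi_s=0$ for sizes less than $N$, $\pi_s=\mu_s/C'$ for size $N$, and recursively $\pi_s=c(D\pi)_s$ for larger sizes. By Lemma 2.2,
$$\mathbb P\big[\pi_{S_{N+m}}(\Theta)\big]=\frac1{C'}\,\mathbb P\big\{\mu_S[G_m(Nr,cR)]\big\}\le1.$$
Thus (2) holds and $\pi$ is $c$-resilient. □

*Remark 3.1.* The extension $\pi$ does not depend on $P$. If (i) holds for a family of distributions, one resilient prior serves them all. Any bound of the form (i), however it was proved, is thus an instance of Theorem 2.1, up to an additive term $O(\log\frac N{1-c})$.

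## 4. Noisy samples

In the presence of noise, one compares $f_\theta$ with a fixed and possibly unknown rule $f_{\tilde\theta}$. Introduce the losses
$$\ell_+(\theta,(x,y))=\mathbb 1[f_\theta(x)\ne y=f_{\tilde\theta}(x)],\qquad\ell_-(\theta,(x,y))=\mathbb 1[f_\theta(x)=y\ne f_{\tilde\theta}(x)],$$
with risks $R_\pm$ and empirical risks $r_\pm$. The relative risks are $\overline R=R_+-R_-=R-R(\tilde\theta)$ and $\bar r=r_+-r_-$. We need a lower bound for $R_-$. It comes from deleting examples instead of inserting them.

**Lemma 4.1.** *Let $\ell$ be any loss, and let $\pi$ be a sample dependent prior such that*
$$\pi_{s\setminus i}(d\theta)\ge c\,\ell(\theta,s_i)\,\pi_s(d\theta)\tag{4}$$
*for all $s$ of size at most $N$ and all $i$. For any $\lambda\in(0,N]$, with probability at least $1-\epsilon$, for any posterior $\rho$,*
$$\Big(1-\frac{3\lambda}{2N}\Big)\rho[r]\le\frac{\rho[R]}c+\frac1\lambda\Big[\mathcal K(\rho,\pi_S)+\log\frac{72}\epsilon\Big].$$

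*Proof.* Averaging (4) over the errors of $\theta$ gives $(D\pi)_s\ge c\,\mathbb 1[k_s\ge1]\pi_s$. By induction, $(D^m\pi)_S\ge c^m\mathbb 1[k_S\ge m]\pi_S$ for $m\le N$.

Let $\eta>0$, $y=NR/c+\eta$ and $H_m(k)=k(k-1)\cdots(k-m+1)/y^m$. Lemma 2.2, with $n=N-m$ and $\varphi=c^{-m}H_m$, yields
$$\mathbb P\{\pi_S[H_m(k_S)]\}\le\mathbb P\Big\{\pi_{S_{N-m}}\Big[\Big(\frac{NR}{cy}\Big)^m\Big]\Big\}\le1.$$
For $m>N$ we have $H_m(k_S)=0$. If $y+m<k$, then
$$\log H_m(k)\ge m\log\frac{k-m}y\ge\frac mk(k-y-m).$$
Apply Lemma 2.3 with $x=k_S$, $\sigma=1$ and $a=\lambda/N$, then let $\eta\to0$. We obtain
$$\mathbb P\Big\{\pi_S\Big[\exp\big(a(1-\tfrac32a)k_S-aNR/c\big)\Big]\Big\}\le16e^{3/2}<72,$$
and Lemma 2.1 ends the proof. □

**Theorem 4.1.** *Assume that $\pi$ is $c$-resilient for $\ell_+$ and satisfies (4) for $\ell_-$. Let $\lambda\in(0,N/3]$ and $\gamma=c(1-\frac{3\lambda}{2N})$. With probability at least $1-\epsilon$, for any posterior $\rho$,*
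$$\rho[\overline R]\le\rho[\bar r]+(\gamma^{-1}-1)\,\rho[R_++R_-]+\frac3\lambda\Big[\mathcal K(\rho,\pi_S)+\log\frac{116}\epsilon\Big].$$

*Proof.* Call $L$ the last bracket. Apply Theorem 2.1(a) to $\ell_+$ and Lemma 4.1 to $\ell_-$, with failure probabilities $44\epsilon/116$ and $72\epsilon/116$. This gives
$$\gamma\rho[R_+]\le\rho[r_+]+L/\lambda,\qquad\rho[r_-]\le\gamma^{-1}\rho[R_-]+2L/\lambda.$$
It remains to add these inequalities and to use
$$\gamma R_+-\gamma^{-1}R_-\ge\overline R-(\gamma^{-1}-1)(R_++R_-).\qquad\square\tag{5}$$

The Gibbs prior satisfies both assumptions with $c=e^{-\beta/N}$. Under a margin condition $R_++R_-\le\overline R/\alpha+\delta$, choosing $1-\gamma$ to be a small multiple of $\alpha$ turns Theorem 4.1 into a bound of the form of [6, Corollary 4.4], now for this larger class of priors.

## 5. Exchangeable samples

In this section only, $Z=(Z_1,\dots,Z_{2N})$ has an arbitrary exchangeable distribution. The subscripts $1$ and $2$ refer to empirical means over its two halves.

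For $z\in\mathcal Z^{2N}$ and $I\subset\{1,\dots,2N\}$, let $\pi_{z,I}$ be a measure of mass at most one. We assume that it is measurable in $z$, and unchanged when the indices are permuted simultaneously in $z$ and $I$. The set $I$ stands for the training indices, and the prior actually used is $\hat\pi=\pi_{Z,\{1,\dots,N\}}$. The exchangeable priors of [6] are those which do not depend on $I$.

**Theorem 5.1.** *Assume that $\pi_{z,I\cup\{i\}}(d\theta)\ge c\,\ell(\theta,z_i)\,\pi_{z,I}(d\theta)$ whenever $i\notin I$. Let $\lambda\in(0,N]$ and $\gamma=c(1-\frac{5\lambda}{2N})$. With probability at least $1-\epsilon$, for any posterior $\rho$,*
$$\gamma\,\rho[r_2]\le\rho[r_1]+\frac1\lambda\Big[\mathcal K(\rho,\hat\pi)+\log\frac{530}\epsilon\Big].$$

*Proof.* By exchangeability, we may fix $z$ and draw $I$ uniformly among the sets of size $N$. Let $k$ and $k'$ count the errors of $\theta$ inside and outside $I$, and put
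$$g_m=c^m\binom{k'}m\Big/\binom{k+m}m.$$
Let $B$ be a set of size $m$ disjoint from $I$. We have $c^m\pi_{z,I}\le\pi_{z,I\cup B}$ on the set of those $\theta$ which misclassify all of $B$. Given such a $\theta$, the set $T=I\cup B$ arises from exactly $\binom{k+m}m$ pairs $(I,B)$ of this kind. Hence
$$\sum_{|I|=N}\pi_{z,I}[g_m]\le\sum_{|T|=N+m}\pi_{z,T}(\Theta)\le\binom{2N}N,$$
so that $\pi_{z,I}[g_m]$ has mean at most one.

Put $x=ck'$. If $k+2m<x$, then
$$\log g_m\ge m\log\frac{x-m}{k+m}\ge\frac mx(x-k-2m).$$
Apply Lemma 2.3 with $y=k$, $\sigma=2$ and $a=\lambda/N$, and then Lemma 2.1, noting that $16e^{7/2}<530$. □

Deleting an index from $I$ amounts to inserting it into the complement of $I$. This gives a counterpart of [6, Theorem 6.2] which needs neither independence nor a margin.

**Corollary 5.1.** *Assume that the hypothesis of Theorem 5.1 holds for $\ell_+$, and that $\pi_{z,I\setminus\{i\}}(d\theta)\ge c\,\ell_-(\theta,z_i)\,\pi_{z,I}(d\theta)$ for $i\in I$. Put $\Delta(\theta)=\frac1N\sum_{i=1}^{2N}\mathbb 1[f_\theta(X_i)\ne f_{\tilde\theta}(X_i)]$. With probability at least $1-\epsilon$, for any posterior $\rho$,*
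$$\rho[\bar r_2]\le\rho[\bar r_1]+(1-\gamma)\rho[\Delta]+\frac2\lambda\Big[\mathcal K(\rho,\hat\pi)+\log\frac{1060}\epsilon\Big].$$

*Proof.* Apply the theorem at level $\epsilon/2$ to $\ell_+$. Apply it again to $\ell_-$, with the family $I\mapsto\pi_{z,I^c}$ and the two halves exchanged. Add the two inequalities and use $r_{+,2}+r_{-,1}\le\Delta$. □

For exchangeable priors and their Gibbs localizations, relative bounds with such an empirical variance term go back to [3, 7].

## 6. A Gibbs estimator without a prior

We return to i.i.d. data. Call a sample *separable* if some rule of the model $\{f_\theta\}$ classifies it without error.

Assume that we have a learning rule $A$ and a number $d\ge1$ such that, for every separable sample $t$,
$$\big|\{i:\ A(t\setminus i)\text{ misclassifies }t_i\}\big|\le d.\tag{6}$$
When $|\mathcal Y|=2$, the one-inclusion graph algorithm of Haussler, Littlestone and Warmuth [12] satisfies (6) with $d$ the VC dimension of the model. We take separability and $A$ to be measurable. We may also suppose that $A(t)(x)\in\{f_\theta(x):\theta\in\Theta\}$, since any other prediction is always wrong on a separable sample.

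Our estimator runs $A$ on a random subsample, conditioned to be separable. Applying a noise-free learner to separable subsamples is a familiar reduction (see [13]), and averaging leave-one-out predictors to get deviation bounds is used in [1]. Here we need a weighting of the subsamples which is resilient.

### 6.1. Construction and low noise bound

For $s\in\mathcal Z^n$, let $\mathcal J(s)$ be the family of index sets $J$ such that $s_J$ is separable. It contains $\emptyset$ and is closed under taking subsets. For $b>0$, put
$$Q_b(s)=\sum_{J\in\mathcal J(s)}(1-e^{-b})^{|J|}e^{-b(n-|J|)},\qquad\pi^b_s=\frac1{Q_b(s)}\sum_{J\in\mathcal J(s)}(1-e^{-b})^{|J|}e^{-b(n-|J|)}\delta_{s_J}.$$
The parameter is now a separable sample $t$, and the corresponding classifier is $A(t)$.

The number $Q_b(s)$ is the probability that a random subsample is separable. Such a subsample avoids the errors of a given $f_\theta$ with probability $e^{-bk_s(\theta)}$. Writing $k^*=\min_\theta k_S(\theta)$, we therefore have
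$$e^{-bk^*}\le Q_b(S)\le1.\tag{7}$$

We also have $e^{-b}Q_b(s\setminus i)\le Q_b(s)\le Q_b(s\setminus i)$. The terms of $\pi^b_s$ with $i\notin J$ add up to $e^{-b}\frac{Q_b(s\setminus i)}{Q_b(s)}\pi^b_{s\setminus i}$. Consequently
$$e^{-b}\pi^b_{s\setminus i}\ \le\ \big(\text{the part of }\pi^b_s\text{ where }i\notin J\big)\ \le\ \pi^b_{s\setminus i}.\tag{8}$$

For the analysis, attach to each example an independent tag, uniform on $[0,1]$, which the classifiers ignore. Multiply the losses $\ell(t,z)$ and $\ell_\pm(t,z)$ of $A(t)$ by the indicator that the tag of $z$ does not occur in $t$. The risks are unchanged, and almost surely the empirical risks of $t=S_J$ count only the indices outside $J$.

Fix $B>0$, and define for $\xi\in(0,1)$
$$\pi_s=\frac1B\int_0^B\pi_s^b\,db,\qquad\hat\rho_\xi=\frac1{(1-\xi)B}\int_{\xi B}^B\pi_S^b\,db.$$
By the first inequality in (8), $\pi$ is $e^{-B}$-resilient for each of these losses. By the second one, it satisfies (4) with $c=1$, because the losses of $s_J$ at $s_i$ vanish when $i\in J$. Moreover $\mathcal K(\hat\rho_\xi,\pi_S)\le\log\frac1{1-\xi}$.

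**Lemma 6.1.** *Almost surely, for every $\xi\in(0,1)$,*
$$N\hat\rho_\xi[r]\le\frac{\log Q_{\xi B}(S)-\log Q_B(S)+d\log(\xi^{-1})}{(1-\xi)B}.$$

*Proof.* Let $\nu_b$ be the distribution of $J$ in the definition of $\pi_S^b$. It is proportional to $\tau^{|J|}$ on $\mathcal J(S)$, with $\tau=e^b-1$. Put $F(J)=\{i\notin J:J\cup\{i\}\in\mathcal J(S)\}$. For $i\in F(J)$ we have $\nu_b(J\cup\{i\})=\tau\nu_b(J)$. Hence, for any function $g$,
$$\tau\,\nu_b\Big[\sum_{i\in F(J)}g(J,i)\Big]=\nu_b\Big[\sum_{i\in J}g(J\setminus\{i\},i)\Big].\tag{9}$$
Let $V(J)$ count the errors of $A(S_J)$ in $F(J)$. By (9) and (6),
$$\tau\,\nu_b[V]\le d.\tag{10}$$
Taking $g=1$ in (9) and differentiating $Q_b(S)=e^{-bN}\sum_{J\in\mathcal J(S)}\tau^{|J|}$, we find
$$\nu_b\big[N-|J|-|F(J)|\big]=N-(1+\tau^{-1})\nu_b[|J|]=-\frac{\partial}{\partial b}\log Q_b(S).$$
Outside $J$, the classifier $A(S_J)$ makes at most $N-|J|-|F(J)|+V(J)$ errors. Since $\tau\ge b$, it follows that
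$$N\pi_S^b[r]\le-\frac{\partial}{\partial b}\log Q_b(S)+\frac db.$$
Integrate over $b\in[\xi B,B]$. □

Combining this lemma with Theorem 2.1(a) gives

**Theorem 6.1.** *For any $B>0$ and $\lambda\in(0,N]$, with probability at least $1-\epsilon$, for every $\xi\in(0,1)$,*
$$e^{-B}\Big(1-\frac\lambda N\Big)\hat\rho_\xi[R]\le\frac{\log Q_{\xi B}(S)-\log Q_B(S)+d\log(\xi^{-1})}{(1-\xi)BN}+\frac1\lambda\log\frac{44}{(1-\xi)\epsilon}.$$

This has the shape of [6, Corollary 3.1], with $Q_b$ in place of the partition function of a prior. Taking $B=\xi=\lambda/N=\eta\le\frac12$ and using (7), we get
$$\hat\rho_\eta[R]\le(1-\eta)^{-3}\Big[\frac{k^*}N+\frac{d\log(\eta^{-1})+\log(88/\epsilon)}{\eta N}\Big],$$
with no logarithm of $N$. For two labels, the algorithm of Mathiasen, Qian and Zhivotovskiy [18] is better in order, by the factor $\log(\eta^{-1})$. Our gain in rate comes under a margin condition.

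### 6.2. Bound under a margin condition

We make the assumption of [6, Section 6]. There are a rule $f_{\tilde\theta}$ in the model and $\alpha\in(0,1]$ such that
$$P\big(Y=f_{\tilde\theta}(x)\,|\,X=x\big)\ge P\big(Y=f_\theta(x)\,|\,X=x\big)+\alpha\quad\text{whenever }f_\theta(x)\ne f_{\tilde\theta}(x).$$
Every classifier $A(t)$ then satisfies $R_++R_-\le P[A(t)(X)\ne f_{\tilde\theta}(X)]\le\overline R/\alpha$.

**Theorem 6.2.** *Take $B=\alpha/8$ and $\hat\rho=\hat\rho_\xi$, where $\xi=(2+Bk^*/d)^{-1}$. With probability at least $1-\epsilon$,*
$$\hat\rho[R]-R(\tilde\theta)\le\frac1{\alpha N}\Big[58\,d\log\Big(2+\frac{\alpha k^*}{8d}\Big)+40\log\frac{232}\epsilon\Big].$$

*Proof.* Put $\Lambda=\log(\xi^{-1})\ge\log2$. We have $\xi\le\frac12$ and $\xi k^*/(1-\xi)\le d/B$. Lemma 6.1 and (7) therefore give
$$N\hat\rho[r]\le k^*+\frac dB(1+2\Lambda).$$
Let $E$ be the set of training errors of $f_{\tilde\theta}$, so that $|E|\ge k^*$. At $t=S_J$,
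$$N(r_+-r_-)=Nr-|E|+|J\cap E|.$$
An index of $F(J)\cap E$ is counted either in $Nr_-$ or in $V(J)$. Hence, by (9) and (10),
$$\nu_b[|J\cap E|]=\tau\,\nu_b[|F(J)\cap E|]\le(e^b-1)N\pi^b_S[r_-]+d.$$
Averaging over $b\in[\xi B,B]$ and combining the last three displays, we obtain
$$\hat\rho[r_+]-e^B\hat\rho[r_-]\le\frac{d\,(1+B+2\Lambda)}{BN}.\tag{11}$$

Now take $\lambda=BN$, $\gamma=e^{-B}(1-\frac32B)$ and $L=\log(232/\epsilon)$. Apply Theorem 2.1(a) to $\ell_+$, and Lemma 4.1 with $c=1$ to $\ell_-$, sharing $\epsilon$ as in Theorem 4.1. Both results are uniform in the posterior, so $\xi$ may depend on the sample. Since $\mathcal K(\hat\rho,\pi_S)\le\log2$, with probability at least $1-\epsilon$,
$$\gamma\hat\rho[R_+]\le\hat\rho[r_+]+\frac L{BN},\qquad e^B\hat\rho[r_-]\le\frac1\gamma\Big(\hat\rho[R_-]+\frac L{BN}\Big).$$
We have $\gamma\ge1-5\alpha/16$, whence $\gamma^{-1}-1\le\alpha/2$. By (5), the margin condition and (11),
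$$\frac12\hat\rho[\overline R]\le\gamma\hat\rho[R_+]-\gamma^{-1}\hat\rho[R_-]\le\frac8{\alpha N}\Big[d\Big(\frac98+2\Lambda\Big)+\frac52L\Big].$$
The result follows, because $18+32\Lambda\le58\Lambda$ when $\Lambda\ge\log2$. □

Unlike [6, Theorem 6.2], this bound concerns the true risk, and the estimator uses no test patterns. Its right-hand side is observable once $\alpha$ is given.

Let us compare it with the known bounds for binary classes of VC dimension $d$, at a fixed confidence level. Note that $k^*$ has mean at most $NR(\tilde\theta)$.

- Massart and Nédélec [17] obtain the order $\frac d{\alpha N}\log(2+\alpha^2N/d)$ for empirical risk minimization. The refinements of [22] reduce this logarithm for particular classes.
- The optimal agnostic bound of [18] has order $\sqrt{R(\tilde\theta)d/N}+d/N$.

For fixed $\alpha$, Theorem 6.2 is of smaller order than both whenever $NR(\tilde\theta)/d$ tends to infinity more slowly than any power of $N/d$.

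## Conclusion

Localization does not rely on the exponential form of the Gibbs distribution. It relies on the fact that one more error cannot destroy the weight of a classifier. Theorems 2.1 and 3.1 show that this property describes, up to logarithmic terms, all the priors for which the localized bound holds.

Some points remain unsettled. The converse uses the normalization in mean (2), and we have no converse for the relative bounds. The constants of Sections 4 to 6 are not optimized, and for Gibbs priors those of Sections 4 and 5 are not uniformly better than the ones in [6].
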